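# When an Asymmetrical Loss Can Replace the Adversary: Sim-to-Real Guarantees and Optimal Contamination Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetrical Q-learning randomizes the parameters of a simulator and replaces the squared loss by an expectile loss, so that no adversary has to be trained. For a deterministic physics simulator, however, the real kernel typically lies outside the resulting uncertainty set, and robust MDP theory guarantees nothing. We determine which real systems are protected and what the protection costs. First, for small time steps the method is equivalent to adversarial training against an explicit convex set, the *certified region*. A proximal version of the trained policy nearly attains the trained value on every system in this region, although the greedy policy can lose all of it. Second, we show how to design the region. Randomizing inside a box of $k$ parameters requires an asymmetry exponential in $k$, whereas amplified perturbations certify the box with any fixed asymmetry. For an arbitrary symmetric convex parameter set $\Lambda$, certifying $\rho\Lambda$ costs at most about $k\log\frac1{1-\rho^2}$ nats, which is optimal in the worst case up to a factor of two. A chain of $O(k)$ backups with fixed asymmetry attains this cost, while a single backup can require exponential asymmetry even with amplification.

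## 1 Introduction

Reinforcement learning (RL) agents for physical systems are usually trained in a simulator whose masses, lengths and friction coefficients differ from the real ones. Robust RL addresses this mismatch by optimizing against the worst kernel in an uncertainty set (Iyengar, 2005). Finding that kernel is expensive, so there is much interest in methods that avoid the search.

Ma et al. proposed such a method, DRASQL. It redraws the simulator parameter from a prior at every transition and fits the critic with an asymmetrical loss. This solves a robust MDP with their R-τ-contamination uncertainty set. Clavier et al. (2024) also combined expectile losses with domain randomization.

Two basic questions remain. The first is whether the trained policy works in the real system. If the simulator is deterministic and the randomized next state has no atoms, then the real kernel is a point mass and does not belong to the uncertainty set. The sim-to-real theorems of Chen et al. (2022) and Hu et al. (2022) do not fill this gap, since they concern history-dependent training oracles for finite communicating MDPs and linear systems. The second question is how to choose the randomization. Given a set of plausible parameters, can an asymmetrical loss reproduce an adversary who ranges over that set?

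We answer both questions. Our contributions are the following.

- **A sim-to-real guarantee outside the uncertainty set.** We identify the region of real dynamics on which the trained value can be attained (Theorem 3.2). The region cannot be enlarged, the rate is sharp, and the greedy policy must be modified (Proposition 4.1).
- **The power of one backup.** Ordinary randomization certifies a vanishing fraction of a high-dimensional box (Theorem 3.4). Amplification removes this obstruction for every $\tau$ exactly when the parameter set is a zonoid. Some other sets force $\tau=e^{-\Omega(k)}$ under every prior (Theorem 3.5).
- **The price of replacing an adversary.** We determine the worst-case cost of certifying a symmetric convex set within a factor of two, and attain it by chaining backups with any fixed $\tau<1/2$ (Theorem 3.7).

## 2 Preliminary

### 2.1 Robust Markov Decision Process of a Simulator

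The state space is $\mathbb R^n$, the action space $\mathcal A$ is finite, and $h\in(0,1/2]$ is the time step. With parameter $\lambda\in\mathbb R^k$, the simulator moves from $x$ to $x+hf(x,a,\lambda)$ and pays $hr(x,a)$. Time is measured in units of the discount horizon, so $\gamma=1-h$.

A *design* is a nonempty convex set $\mathcal Q$ of laws of $\lambda$, all supported in one bounded set. Its robust Bellman operator is

$$\mathcal TV(x)=\max_a\Big\{hr(x,a)+\gamma\inf_{q\in\mathcal Q}\mathbb E_qV\big(x+hf(x,a,\lambda)\big)\Big\}.\tag{1}$$

Write $f_q(x,a)=\mathbb E_qf(x,a,\lambda)$, and let $|\cdot|$ denote the Euclidean norm.

**Assumption 2.1.** *Over the parameters in use, $f$ is bounded, measurable and uniformly Lipschitz in $x$. For every $q\in\mathcal Q$, the map $f_q$ is $L$-Lipschitz in $x$ and $\mathbb E_q|f-f_q|^2\le\sigma^2$. For some $\beta\in(0,1]$ with $\beta L\le1/2$, we have $|r(x,a)-r(y,a)|\le|x-y|^\beta$.*

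After rescaling, a bounded Lipschitz reward satisfies the last condition for every $\beta$, so any $L$ is allowed. The operator $\mathcal T$ is a $\gamma$-contraction on the continuous functions at bounded distance from $\max_ar(\cdot,a)$. We denote its fixed point by $V$.

### 2.2 R-τ-Contamination Uncertainty Set

For $\tau\in(0,1/2)$, put $K=(1-\tau)/\tau$ and

$$\mathcal B_\tau(g)=\{q\ll g:\ c\le dq/dg\le Kc\text{ for some }c>0\}.$$

With nominal parameter $0$ and prior $g$, the *R-τ set* is the design $\{(1-R)\delta_0+Rq:q\in\mathcal B_\tau(g)\}$. Its image on next states is the parameter-mismatch set of Ma et al. We use their exact Bellman operator, without shrinking.

For bounded $Y$, the minimum of $\mathbb E_qY$ over $\mathcal B_\tau(g)$ is the $\tau$-expectile of $Y$. The maximum is the unique $e$ satisfying

$$e-\mathbb E_gY=(K-1)\,\mathbb E_g(Y-e)_+\tag{2}$$

(Bellini et al., 2014).

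A design has *radius* $I$ if some law $g$ satisfies $\mathrm{KL}(q\|g)\le I$ for all $q\in\mathcal Q$. By conditioning, we may take $g$ to be supported on any set that carries all these $q$. The following bound is known from differential privacy (Dong et al., 2020).

**Proposition 2.2.** *Let $\omega=K\log K/(K-1)$ and $C_\tau=\omega-1-\log\omega\le\log K$. Then $\mathrm{KL}(q\|g)\le C_\tau$ on $\mathcal B_\tau(g)$, and the R-τ set has radius $RC_\tau$.*

*Proof.* For $w\in[c,Kc]$, convexity gives $w\log(w/c)\le\omega(w-c)$. Hence $\mathrm{KL}(q\|g)\le\log c+\omega(1-c)\le C_\tau$. The second claim follows from the joint convexity of KL. □

## 3 Methodology

We first identify the real systems that a design protects. We then study how to protect a prescribed set, with one backup and with a chain of backups. Finally, we compare the results with earlier work.

### 3.1 Certified Region

**Definition 3.1 (Certified Region).** *The certified region of $\mathcal Q$ at $(x,a)$ is the compact convex set $D(x,a)=\operatorname{cl}\{f_q(x,a):q\in\mathcal Q\}$.*

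Adversarial training against this region has the value $W$ given by

$$W(x)=\max_a\Big\{hr(x,a)+\gamma\min_{v\in D(x,a)}W(x+hv)\Big\}.$$

For a tolerance $\eta\ge0$, define

$$\varphi(z)=2\Big(\sqrt{|z|^2+h\sigma^2}+2\eta\Big)^\beta.$$

Algorithm 1 uses this penalty to deploy a trained policy. It needs neither memory nor an estimate of the real parameter.

**Algorithm 1** Proximal Deployment

> **Input:** critic $U$, policy $\pi$, current real state $x$.
> 1. Choose $y\in\arg\max_y\{U(y)-\varphi(x-y)\}$.
> 2. Apply the action $\pi(y)$.

**Theorem 3.2 (Sim-to-Real Guarantee).** *Under Assumption 2.1, the following hold for every design.*

*(i) $\|V-W\|_\infty\le2(\sigma\sqrt h)^\beta$.*

*(ii) Let $U$ be continuous with $\sup_y(U(y)-|y|^\beta)<\infty$. Suppose that, for all $y$,*

$$U(y)\le hr(y,\pi(y))+\gamma\inf_{q\in\mathcal Q}\mathbb E_qU\big(y+hf(y,\pi(y),\lambda)\big)+h\zeta.\tag{3}$$

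*Run Algorithm 1 in any real system $x_{t+1}=x_t+hv_t$ with $\operatorname{dist}(v_t,D(x_t,a_t))\le\eta$ for all $t$. Then*

$$\sum_{t\ge0}\gamma^thr(x_t,a_t)\ge U(x_0)-\zeta-2(\sigma\sqrt h+2\eta)^\beta.$$

*Proof.* See Appendix A. □

The exact value $V$ and its greedy policy satisfy (3) with $\zeta=0$, while $\zeta>0$ allows for training error. The real parameter may be fixed or time-varying.

### 3.2 Designs with One Backup

For the design problem, assume that $f(x,a,\lambda)=f_0(x,a)+B(x,a)\lambda$. Then $D(x,a)=f_0(x,a)+B(x,a)\mathcal E$, where

$$\mathcal E=\operatorname{cl}\{\mathbb E_q\lambda:q\in\mathcal Q\}.$$

The plausible parameters form a convex body $\Lambda=-\Lambda\subset\mathbb R^k$. We write $H_\Lambda(\theta)=\max_{\lambda\in\Lambda}\langle\theta,\lambda\rangle$ for its support function.

**Definition 3.3 (Fit).** *A design $\rho$-fits $\Lambda$ if $\rho\Lambda\subset\mathcal E\subset\Lambda$.*

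The first inclusion gives protection and the second prevents excess conservatism. By Theorem 3.2, for every real parameter in $\rho\Lambda$, proximal deployment earns at least the value of adversarial training against $\Lambda$, minus $4(\sigma\sqrt h)^\beta$.

The usual practice is to draw parameters from inside a box. This fails in high dimension, whatever the prior.

**Theorem 3.4.** *If a design has radius $I$ and uses only parameters with $|\lambda|\le b$, then*

$$2^{-k}\operatorname{vol}(\mathcal E)\le(18Ib^2/k^2)^{k/2}.$$

*In particular, an R-τ set with any prior on $[-1,1]^k$ certifies at most a fraction $(18RC_\tau/k)^{k/2}$ of the box.*

*Proof.* The entropy inequality gives, for $t>0$,

$$tH_{\mathcal E}(\theta)\le I+\log\mathbb E_ge^{t\langle\theta,\lambda\rangle}.\tag{4}$$

Take $\theta=G$ standard Gaussian, apply Jensen's inequality, and optimize $t$. This yields $\mathbb EH_{\mathcal E}(G)\le b\sqrt{2I}$.

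Urysohn's inequality (Schneider, 2014) states that $\operatorname{vol}(\mathcal E)$ is at most the volume of a ball of radius $\mathbb EH_{\mathcal E}(G)/\mathbb E|G|$. We have $\mathbb E|G|\ge\sqrt{k/2}$, the unit ball has volume at most $(2\pi e/k)^{k/2}$, and $2\pi e<18$. □

Certifying half of the box in this way therefore requires $\tau=e^{-\Omega(k)}$. The theorem leaves another option: keep $\tau$ fixed and use perturbations of norm of order $k$. Algorithm 2 produces them by extrapolation, so it never simulates an unphysical parameter.

**Algorithm 2** Amplified Contamination for $[-1,1]^k$

> **Input:** $(x,a)$, nominal successor $x'$, accuracy $\varepsilon\in(0,1)$.
> 1. With probability $1-\varepsilon/K$, return $x'$.
> 2. Otherwise draw $\lambda$ uniformly from $\{\pm e_1,\dots,\pm e_k\}$ and simulate its successor $x''$.
> 3. Return $x'+\frac{2Kk}{(K-1)\varepsilon}(x''-x')$.

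A *zonoid* is a body with $H_\Lambda(\theta)=\mathbb E|\langle\theta,Y\rangle|$ for some bounded symmetric random vector $Y$. Zonoids include boxes and ellipsoids, and the class is closed under products, sums and limits (Schneider, 2014).

**Theorem 3.5.** *Allow the prior to put mass outside $\Lambda$.*

*(i) The body $\Lambda$ can be $\rho$-fitted by an R-τ set for every $\tau<1/2$ and every $\rho<1$ if and only if it is a zonoid. For $R=1$ and $\tau\le1/4$, Algorithm 2 gives a $(1-\varepsilon)$-fit of the box, with $|\lambda|\le3k/\varepsilon$ and $\mathbb E_q|\lambda|^2\le9k^2/\varepsilon$.*

*(ii) For every $k$ and $\rho\in(0,1)$, there is a symmetric convex body such that any R-τ set with $\tau\le1/4$ that $\rho$-fits it has*

$$K\ge\frac{\rho}{64\sqrt k}\,e^{k\rho^2/128}.$$

*Proof.* See Appendix B. □

Amplification does not increase $L$, because every mean $\mathbb E_q\lambda$ stays in $\Lambda$. If the columns of $B$ have norm at most one, the sim-to-real error for the box is $O((k\sqrt{h/\varepsilon})^\beta)$. Theorem 3.4 shows that the perturbation size has the optimal order in $k$.

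### 3.3 Optimal Designs

To overcome Theorem 3.5(ii), we generate the parameter in several stages.

**Definition 3.6 (Chain).** *A chain is a random experiment with boundedly many stages, whose outcome determines $\lambda$. Each node, meaning each partial history, has a law $p$ for the next stage and is marked plain or asymmetrical. The design consists of all laws of $\lambda$ obtained by replacing $p$ at each asymmetrical node by a member of $\mathcal B_\tau(p)$. The length $m$ is the supremum, over these replacements, of the expected number of asymmetrical nodes visited.*

By backward induction, the infimum in (1) becomes a nested sequence of means and $\tau$-expectiles. Each is the minimizer of a squared or asymmetrical loss, under a sampling law that does not depend on the critic. The R-τ set is a chain of length $R$. By Proposition 2.2 and the chain rule for KL, a chain of length $m$ has radius $mC_\tau$.

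**Theorem 3.7 (Price of Replacing the Adversary).** *Let $k\ge2$, $\rho\in(0,1)$ and*

$$I_\rho=k\log\frac1{1-\rho^2}.$$

*(i) Every symmetric convex body $\Lambda\subset\mathbb R^k$ carries a prior whose KL ball of radius $I_\rho+\log2$ $\rho$-fits $\Lambda$.*

*(ii) For every such $\Lambda$, every $\tau<1/2$ and every $\delta\in(0,\rho)$, some chain with parameters in $\Lambda$ gives a $(\rho-\delta)$-fit and satisfies*

$$mC_\tau\le I_\rho+O_\tau\big(\sqrt{I_\rho\ell}+\ell\big),\qquad \ell=\log(2k/\delta).$$

*(iii) If $\Lambda$ is the Euclidean ball, every design with parameters in $\Lambda$ that $\rho$-fits it has radius at least $\frac{k-1}{2k}I_\rho$. In particular, every such chain has $mC_\tau\ge\frac{k-1}{2k}I_\rho$.*

*Proof.* See Appendix C. □

For fixed $\rho$ and $\tau$, the worst-case optimal length thus lies between $(\frac12-o(1))I_\rho/C_\tau$ and $(1+o(1))I_\rho/C_\tau$ as $k\to\infty$.

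The chain in (ii) can be exponentially wide. A longer chain is easy to simulate whenever linear functions can be maximized over $\Lambda$. By John's theorem, after a linear change of variables we may assume that $\Lambda$ lies between the balls of radii $1$ and $\sqrt k$.

**Proposition 3.8.** *In this position, add up $m$ standard Gaussian vectors, each drawn at an asymmetrical node. Output a maximizer over $\Lambda$ of $\langle y,\lambda\rangle$, where $y$ is the sum. This chain $(1-\delta)$-fits $\Lambda$ if $m\ge2\pi k^2/((1-2\tau)\delta)^2$.*

*Proof.* Fix a unit vector $\theta$. Reweight each step $\xi$ by $2(1-\tau)$ on $\{\langle\theta,\xi\rangle>0\}$ and by $2\tau$ elsewhere. Then $y=m\mu\theta+Z$, where $\mu=(1-2\tau)\sqrt{2/\pi}$ and $\mathbb E|Z|\le\sqrt{mk}$.

The output satisfies $m\mu\langle\theta,\lambda\rangle\ge m\mu H_\Lambda(\theta)-2\sqrt k|Z|$. Since $H_\Lambda(\theta)\ge1$, we obtain

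$$H_{\mathcal E}(\theta)\ge H_\Lambda(\theta)-\frac{2k}{\mu\sqrt m}\ge(1-\delta)H_\Lambda(\theta).\qquad\square$$

### 3.4 Comparison with Related Frameworks

- **Expectile-based robust RL.** Ma et al. and Clavier et al. (2024) identify expectile backups with robust MDPs, which protects against kernels inside the uncertainty set. Theorem 3.2 covers dynamics outside it, and applies equally to KL, $\chi^2$ and CVaR designs.
- **Differential games.** Algorithm 1 and its analysis adapt the extremal shift of Krasovskii & Subbotin (1988), the proximal feedback of Clarke et al. (1997), and the stochastic guides of Averboukh (2016). That technique is classical. Our contribution is the resulting exact description of what per-step randomization certifies.
- **Sets generated by risk measures.** The passage from a risk measure to a set of means appears in Bertsimas & Brown (2009). Cascos & Ochoa (2021) study expectile regions. Huang & Slomka (2019) approximate convex bodies by CVaR-type regions, also allowing mass outside the body.
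- **Approximation of convex bodies.** The moment estimate (6) below follows the polynomial method of Barvinok (2003) and is closely related to Latała & Nayar (2020). For small $\rho$, the polytopes of Barvinok (2014) cost $O(k\rho^2\log(1/\rho))$ nats. We mix all polynomial degrees with negative binomial weights. The resulting radius has no such logarithm, covers every $\rho$, and is within a factor of two of optimal.
- **Coding.** The construction in Theorem 3.7(ii) uses ideas from source and channel coding (Shannon, 1959) and channel simulation (Li & El Gamal, 2018). Part (iii) is a rate-distortion converse.

## 4 Examples

### 4.1 Mass Perturbation

The acceleration of a pendulum is affine in the reciprocal of its mass. Take $R=1$, $\tau=0.2$ and a uniform mass on $[0.8,4]$, values that appear in the experiments of Ma et al. The two expectiles of the reciprocal mass are approximately $0.392$ and $0.660$. The certified masses therefore form approximately the interval $[1.52,2.55]$, a third of the training range.

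For the same $\tau$ we have $C_\tau\approx0.234$. With $k=20$, Theorem 3.4 shows that any prior inside the box certifies less than $10^{-6}$ of it. Algorithm 2 certifies all of $(1-\varepsilon)[-1,1]^{20}$ with the same loss.

### 4.2 Sharpness of the Guarantee

**Proposition 4.1.** *Each statement below holds for an example with $\beta=1$, $L=0$ and $x_0=0$ that does not depend on $h$.*

*(i) For every design and every $\lambda^*\notin\mathcal E$, there is a task whose real return is $V(0)-\gamma\operatorname{dist}(\lambda^*,\mathcal E)$.*

*(ii) For every $R>0$ and $\tau$, there is a task with $V(0)\ge1-h$ in which a set of parameters of prior probability $0.99$ is certified, yet the greedy policy earns $0$ under each of them.*

*(iii) For $R=1$ and every $\tau$, there are a task and a certified parameter under which every policy earns $0$, while $V(0)\ge\tau\sqrt h/10$ for $h\le\tau^2/100$.*

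*Proof.* See Appendix D. □

In (ii), the greedy policy relies on the randomization to push it off a point where the value has a kink. The real system supplies no such push.

## 5 Conclusion

An asymmetrical loss reproduces adversarial training on its certified region, provided that the policy is deployed proximally. For boxes and ellipsoids, one amplified backup makes this region arbitrarily accurate. For general symmetric convex sets, a number of backups linear in the dimension suffices, and this is necessary in the worst case when the simulated parameters stay in the set.

We have not closed the factor of two in Theorem 3.7. The design results assume affine dependence on the parameter. They bound the radius and the number of backups, and do not bound the cost of fitting the critics.

## References

Ahmadi-Javid, A. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 155, 2012.

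Averboukh, Y. Approximate solutions of continuous-time stochastic games. *SIAM Journal on Control and Optimization*, 54, 2016.

Barvinok, A. Approximating a norm by a polynomial. In *Geometric Aspects of Functional Analysis*. Springer, 2003.

Barvinok, A. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014.

Bellini, F., Klar, B., Müller, A., and Rosazza Gianin, E. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54, 2014.

Bertsimas, D. and Brown, D. B. Constructing uncertainty sets for robust linear optimization. *Operations Research*, 57, 2009.

Cascos, I. and Ochoa, M. Expectile depth: Theory and computation for bivariate datasets. *Journal of Multivariate Analysis*, 184, 2021.

Chen, X., Hu, J., Jin, C., Li, L., and Wang, L. Understanding domain randomization for sim-to-real transfer. In *ICLR*, 2022.

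Clarke, F. H., Ledyaev, Y. S., Sontag, E. D., and Subbotin, A. I. Asymptotic controllability implies feedback stabilization. *IEEE Transactions on Automatic Control*, 42, 1997.

Clavier, P., Rachelson, E., Le Pennec, E., and Geist, M. Bootstrapping expectiles in reinforcement learning. *arXiv:2406.04081*, 2024.

Dong, J., Durfee, D., and Rogers, R. Optimal differential privacy composition for exponential mechanisms. In *ICML*, 2020.

Hu, J., Zhong, H., Jin, C., and Wang, L. Provable sim-to-real transfer in continuous domain with partial observations. *arXiv:2210.15598*, 2022.

Huang, H. and Slomka, B. A. Approximations of convex bodies by measure-generated sets. *Geometriae Dedicata*, 200, 2019.

Iyengar, G. N. Robust dynamic programming. *Mathematics of Operations Research*, 30, 2005.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

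Krasovskii, N. N. and Subbotin, A. I. *Game-Theoretical Control Problems*. Springer, 1988.

Latała, R. and Nayar, P. Hadamard products and bounds on moments of random vectors. *Advances in Mathematics*, 375, 2020.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64, 2018.

Ma, X., Zhao, J., Chen, R., Liu, Z., and Ning, C. Bridging the sim-to-real gap with deep robust asymmetrical Q-learning. Manuscript.

Pisier, G. On the metric entropy of the Banach–Mazur compactum. *Mathematika*, 61, 2015.

Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

Shannon, C. E. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, 1959.

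## A Proof of Theorem 3.2

We couple a real state $x$ with a simulated state $y$.

**Lemma A.1.** *Let $q\in\mathcal Q$ and $|v-f_q(x,a)|\le\eta$. Put $z=x-y$ and $z'=x+hv-y-hf(y,a,\lambda)$. Then*

$$h|z|^\beta+\gamma\,\mathbb E_q\varphi(z')\le\varphi(z).$$

*Proof.* Increase $L$ to $1/(2\beta)\ge1/2$. The mean of $z'$ has norm at most $(1+hL)|z|+h\eta$, and its total variance is at most $h^2\sigma^2$. Since $1+h\le(1+hL)^2$,

$$\begin{aligned}
\mathbb E_q\sqrt{|z'|^2+h\sigma^2}
&\le\sqrt{\big((1+hL)|z|+h\eta\big)^2+(1+h)h\sigma^2}\\
&\le(1+hL)\sqrt{|z|^2+h\sigma^2}+h\eta.
\end{aligned}$$

Also $h\eta+2\eta\le2\eta(1+hL)$. Jensen's inequality now gives

$$\mathbb E_q\varphi(z')\le(1+hL)^\beta\varphi(z)\le(1+h/2)\varphi(z).$$

The claim follows from $|z|^\beta\le\varphi(z)/2$ and $h/2+(1-h)(1+h/2)\le1$. □

*Part (i).* Take $\eta=0$ and set

$$M=\sup_{x,y}\{|W(x)-V(y)|-\varphi(x-y)\}.$$

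This is finite because both values are at bounded distance from $\max_ar(\cdot,a)$. Comparing the two Bellman equations at the same $(a,q)$ gives

$$|W(x)-V(y)|\le h|x-y|^\beta+\gamma\sup_{a,q}\mathbb E_q\big|W(x+hf_q(x,a))-V(y+hf(y,a,\lambda))\big|.$$

By Lemma A.1, the right side is at most $\varphi(x-y)+\gamma M$. Thus $M\le\gamma M$, so $M\le0$. Taking $x=y$ proves (i).

*Part (ii).* Let $\widetilde U(x)=\max_y\{U(y)-\varphi(x-y)\}$. For some constant $C$, the expression in braces is at most $C+|x|^\beta-|x-y|^\beta$. Hence the maximum is attained and $\widetilde U(x)\le C+|x|^\beta$. Moreover, $\widetilde U$ is continuous because $\varphi$ is uniformly continuous.

Let $y$ attain the maximum and put $a=\pi(y)$. Suppose $|v-f_q(x,a)|\le\eta$ for some $q\in\mathcal Q$. Apply (3) with this $q$ and use $U(y')\le\widetilde U(x+hv)+\varphi(x+hv-y')$. This gives

$$\widetilde U(x)\le hr(x,a)+h\zeta+\gamma\widetilde U(x+hv)+\big[h|z|^\beta+\gamma\mathbb E_q\varphi(z')-\varphi(z)\big].$$

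The bracket is nonpositive by Lemma A.1. By continuity, the inequality without the bracket holds whenever $\operatorname{dist}(v,D(x,a))\le\eta$.

Iterate it along the real trajectory. Velocities are bounded, so $\limsup_t\gamma^t\widetilde U(x_t)\le0$. The return is therefore at least $\widetilde U(x_0)-\zeta\ge U(x_0)-\varphi(0)-\zeta$. □

## B Proof of Theorem 3.5

Scaling the prior by $R$ reduces all statements about $\mathcal E$ to the case $R=1$. Let $X$ have the prior law. Then $e=H_{\mathcal E}(\theta)$ solves (2) for the variable $\langle\theta,X\rangle$.

*Part (i), sufficiency.* Let $H_\Lambda(\theta)=\mathbb E|\langle\theta,Y\rangle|$. Set $p=\varepsilon/K$ and $A=2/((K-1)p)$. Let $X=AY$ with probability $p$, and $X=0$ otherwise. Then $e\ge0$, and (2) becomes

$$e=(K-1)p\,\mathbb E\big(A\langle\theta,Y\rangle-e\big)_+.$$

Since $(K-1)pA\,\mathbb E\langle\theta,Y\rangle_+=H_\Lambda(\theta)$, we obtain $H_\Lambda(\theta)-\varepsilon e\le e\le H_\Lambda(\theta)$. This gives a $(1-\varepsilon)$-fit.

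For the box, take $Y$ uniform on $\{\pm ke_j\}$, which is Algorithm 2. If $K\ge3$, then $A\le3/\varepsilon$. Every admissible density is at most $K$, so $\mathbb E_q|X|^2\le KpA^2k^2\le9k^2/\varepsilon$.

*Part (i), necessity.* Let $\mu=\mathbb EX\in\mathcal E$, and let $Z$ be the zonoid with

$$H_Z(\theta)=(K-1)\mathbb E\langle\theta,X-\mu\rangle_+=\tfrac{K-1}2\mathbb E|\langle\theta,X-\mu\rangle|.$$

By (2), the number $d=e-\langle\theta,\mu\rangle\ge0$ satisfies $H_Z(\theta)-(K-1)d\le d\le H_Z(\theta)$. Hence $Z/K\subset\mathcal E-\mu\subset Z$.

Let $K\to1$ and $\rho\to1$ along a subsequence on which $\mu$ converges. A translate of $\Lambda$ is then a limit of zonoids, and so is a zonoid. Both bodies are symmetric about the origin, so the translation is zero.

*Part (ii).* We use a family of bodies similar to that of Pisier (2015). Put $\alpha=\rho/4$ and $N=\lfloor e^{k\alpha^2/4}\rfloor$. Hoeffding's inequality and a union bound for normalized random sign vectors give unit vectors $\theta_1,\dots,\theta_N$ with $|\langle\theta_i,\theta_j\rangle|\le\alpha$ for $i\ne j$.

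Let $u_i=(\theta_i,-2\alpha)\in\mathbb R^{k+1}$. For $s\in\{\pm1\}^N$, define

$$S(s)=\sup_{|\xi|\le1}\sum_is_i\langle u_i,\xi\rangle+\sup_{|\xi|\le1}\sum_is_i\langle u_i,\xi\rangle_+.$$

The contraction principle (Ledoux & Talagrand, 1991) states that applying a 1-Lipschitz function to each term does not increase the expected supremum under random signs. Therefore $\mathbb ES\le2(\sum_i|u_i|^2)^{1/2}\le\sqrt{5N}$. Fix $s$ with $S(s)\le\sqrt{5N}$, and put

$$\Lambda=\operatorname{conv}\big(\{|\lambda|\le\alpha\}\cup\{\pm\theta_i:s_i=1\}\big).$$

Suppose that $\mathcal E$ is a $\rho$-fit. Then $H_{\mathcal E}(\theta_i)\ge4\alpha$ when $s_i=1$, and $H_{\mathcal E}(\theta_i)\le\alpha$ otherwise.

Let $w(z)=z/K+(1-1/K)z_+$. This function is positively homogeneous and has slope at least $1/K$. Equation (2) says that $\mathbb Ew(\langle\theta,X\rangle-H_{\mathcal E}(\theta))=0$. Hence $s_i\,\mathbb Ew(\langle\theta_i,X\rangle-2\alpha)\ge\alpha/K$ for every $i$. Summing and using homogeneity,

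$$N\alpha/K\le S(s)\,\mathbb E|(X,1)|.\tag{5}$$

The set $\mathcal E$ lies in the unit ball and $K\ge3$. For unit $\theta$, equation (2) therefore gives $\mathbb E(\langle\theta,X\rangle-1)_+\le1$, and so $\mathbb E|\langle\theta,X\rangle|\le3$. Averaging over the sphere yields $\mathbb E|X|\le3\sqrt{\pi k/2}$. Thus $\mathbb E|(X,1)|\le5\sqrt k$. Substituting this and $N\ge\frac12e^{k\rho^2/64}$ into (5) proves the claim. □

## C Proof of Theorem 3.7

### C.1 The Prior

**Lemma C.1.** *There is a symmetric law $g$ on $\Lambda$ such that, for every $\theta\in\mathbb R^k$,*

$$\mathbb E_ge^{\langle\theta,\lambda\rangle}\ge(1-\rho^2)^k\cosh\big(\rho H_\Lambda(\theta)\big).$$

*Proof.* We use the theorem of Kiefer & Wolfowitz (1960): for an $M$-dimensional space of continuous functions on a compact set, some finitely supported law satisfies $\max F^2\le M\,\mathbb EF^2$ for every $F$ in the space.

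Apply it on $\Lambda$ to the homogeneous polynomials of degree $j$, which have dimension $M_j=\binom{k+j-1}{j}$. Their squares are even, so the resulting law $g_j$ can be symmetrized. Taking $F=\langle\theta,\cdot\rangle^j$ gives

$$\mathbb E_{g_j}\langle\theta,\lambda\rangle^{2j}\ge H_\Lambda(\theta)^{2j}/M_j.\tag{6}$$

Set $g=(1-\rho^2)^k\sum_{j\ge0}M_j\rho^{2j}g_j$. The weights sum to one by the negative binomial series. By symmetry, $\mathbb E_ge^{\langle\theta,\lambda\rangle}=\mathbb E_g\cosh\langle\theta,\lambda\rangle$. For each $g_j$, keep only the term of degree $2j$ in the series of $\cosh$. Then (6) gives

$$\mathbb E_g\cosh\langle\theta,\lambda\rangle\ge(1-\rho^2)^k\sum_{j\ge0}\frac{(\rho H_\Lambda(\theta))^{2j}}{(2j)!}.\qquad\square$$

*Part (i).* For bounded $Y$ and $I>0$, KL duality (Ahmadi-Javid, 2012) states that

$$\sup_{\mathrm{KL}(q\|g)\le I}\mathbb E_qY=\inf_{t>0}\frac{I+\log\mathbb E_ge^{tY}}t.$$

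Take $I=I_\rho+\log2$ and $Y=\langle\theta,\lambda\rangle$. By Lemma C.1, the right side is at least $\rho H_\Lambda(\theta)$. Thus $\rho\Lambda\subset\mathcal E$. The other inclusion holds because $g$ is supported on $\Lambda$. □

### C.2 The Chain

**Lemma C.2 (Race).** *For $N\ge1$ and $\delta\le1/2$, there is a chain that outputs one of $N$ candidates and has the following property. For each candidate, some admissible reweighting outputs it with probability at least $1-2\delta$. The number $T$ of stages satisfies*

$$TC_\tau\le\log N+O_\tau\Big(\sqrt{\log N\,\log(1/\delta)}+\log(1/\delta)\Big).$$

*Proof.* At each stage, a single asymmetrical node draws independent Bernoulli variables $b_1,\dots,b_N$ with mean $(\omega-1)/(K-1)$. Candidate $i$ adds $\log(K^{b_i}/\omega)$ to its score. The highest final score wins.

To favor $i$, use the density $K^{b_i}/\omega$ at every stage. It has mean one and ratio $K$, so it is admissible. Under this density, the increments of candidate $i$ have mean $\omega-1-\log\omega=C_\tau$ and range $\log K$. By Hoeffding's inequality, its score is at least

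$$TC_\tau-\log K\sqrt{T\log(1/\delta)/2}\tag{7}$$

with probability at least $1-\delta$.

The exponential of every other score still has mean one. By Markov's inequality, all other scores are below $\log(N/\delta)$ with probability at least $1-\delta$. Take the least positive $T$ for which (7) is at least $\log(N/\delta)$. □

*Part (ii).* We construct a $(\rho-12\delta)$-fit; replacing $\delta$ by $\delta/12$ then gives the statement. Put

$$J=\lceil k\log(3/\delta)\rceil,\qquad I'=I_\rho+\log(2eJ).$$

Call a law on $\{1,\dots,J\}$ a *schedule* if its mean is at most $I'$, it has at most two atoms, and, when it has two, the weight of the larger is a multiple of $\delta$. There are $O(J^2/\delta)$ schedules. The chain has four steps.

1. Select a schedule by a race.
2. Draw a level $j$ from that schedule at a plain node.
3. If $j<J$, draw a list of $\lceil e^j\log(1/\delta)\rceil$ independent points from the prior of Lemma C.1, at a plain node. If $j=J$, use a $\delta$-net of $\Lambda$ in the norm with unit ball $\Lambda$. By the volume bound, this net can have at most $(3/\delta)^k\le e^J$ points.
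4. Select the output from the list by a race.

*Length.* The first race has $O_\tau(\ell)$ stages. Under every reweighting, $\mathbb Ej\le I'=I_\rho+O(\ell)$. The logarithm of the list size is at most $j+O(\ell)$. Lemma C.2 and the concavity of the square root give the required bound on $m$.

*Fit.* Every output lies in $\Lambda$, so $\mathcal E\subset\Lambda$. Fix $\theta$ with $H_\Lambda(\theta)=1$, and let $Y=\langle\theta,\lambda\rangle$ with $\lambda\sim g$.

For $j<J$, let $Q_j$ be the largest number with $\mathbb P(Y\ge Q_j)\ge e^{-j}$, and let $Q_J=1$. Then $\mathbb P(Y>Q_j)\le e^{-j}$, and symmetry gives $0\le Q_1\le\dots\le Q_J$. Splitting at these quantiles and applying Lemma C.1, we obtain for all $t>0$

$$\tfrac12e^{\rho t-I_\rho}\le\mathbb Ee^{tY}\le\sum_{j=1}^Je^{1-j+tQ_j}.$$

Hence $\max_j(tQ_j-j)\ge\rho t-I'$. Linear programming duality over probability vectors $w$ now gives

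$$\max\Big\{\sum_jw_jQ_j:\sum_jjw_j\le I'\Big\}=\inf_{t>0}\max_j\Big\{Q_j-\frac{j-I'}t\Big\}\ge\rho.$$

Some optimal $w$ has at most two atoms. If it has two, round the weight of the larger down to a multiple of $\delta$ and move the remainder to the smaller. The result is a schedule with $\sum_jw_jQ_j\ge\rho-\delta$.

Reweight the first race to favor this schedule, and the second to favor the list point with the largest $\langle\theta,\lambda\rangle$. At every level $j$, that point has value at least $Q_j-\delta$ with probability at least $1-\delta$. Each race fails with probability at most $2\delta$, and any failure costs at most $2$. Therefore

$$H_{\mathcal E}(\theta)\ge\rho-2\delta-2\cdot5\delta=\rho-12\delta.\qquad\square$$

### C.3 The Lower Bound

*Part (iii).* Let $\theta$ be uniform on the unit sphere, and put $\psi(t)=\log\mathbb Ee^{t\theta_1}$. Average (4) over $\theta$ and apply Jensen's inequality. Since $|\lambda|\le1$, we obtain $I\ge t\rho-\psi(t)$ for every $t>0$.

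The density of $\theta_1$ is proportional to $(1-y^2)^{(k-3)/2}$. Let $\mathbb E_t$ denote expectation after tilting it by $e^{ty}$. Integration by parts gives

$$(k-1)\psi'(t)=t\,\mathbb E_t(1-y^2)\le t\big(1-\psi'(t)^2\big).$$

On $[0,\infty)$, the derivative $\psi'$ increases from $0$ toward $1$. Its inverse therefore satisfies $(\psi')^{-1}(y)\ge(k-1)y/(1-y^2)$. Choosing $t=(\psi')^{-1}(\rho)$ yields

$$I\ge\int_0^\rho(\psi')^{-1}(y)\,dy\ge\frac{k-1}2\log\frac1{1-\rho^2}.\qquad\square$$

## D Proof of Proposition 4.1

*Part (i).* Use one action and $f=\lambda$. Choose a unit vector $p$ with

$$\min_{\lambda\in\mathcal E}\langle p,\lambda\rangle-\langle p,\lambda^*\rangle=\operatorname{dist}(\lambda^*,\mathcal E),$$

and let $r(x)=\langle p,x\rangle$. Substitution in (1) shows that $V(x)=\langle p,x\rangle+\gamma\min_{\lambda\in\mathcal E}\langle p,\lambda\rangle$. The real return from $0$ is $\gamma\langle p,\lambda^*\rangle$.

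*Part (ii).* Let $n=1$, $r(x)=|x|$, and let $g$ be uniform on $[-1,1]$. Actions $\pm1$ have velocities $\pm1$. Action $0$ has velocity $M\operatorname{sgn}(\lambda)(|\lambda|-0.99)_+$. Admissible densities are at least $1/K$, so we can choose $M$ with $\inf_q\mathbb E_q|f(0,0,\lambda)|>1$.

For $|\lambda^*|\le0.99$, action $0$ has real velocity zero. This is its mean velocity under the prior, so these parameters are certified.

Moving outward forever earns $U(x)=|x|+\gamma$, so $V\ge U$. The operator $\mathcal T$ preserves 1-Lipschitz functions, so $V$ is 1-Lipschitz. Consequently $V-U\le\Delta:=V(0)-\gamma$ everywhere.

Suppose that an action $\pm1$ is greedy at $0$. Then

$$\gamma+\Delta=\gamma V(\pm h)\le\gamma(1+\Delta).$$

This forces $\Delta=0$ and $V=U$. But action $0$ would then have value $\gamma(\gamma+h\inf_q\mathbb E_q|f|)>\gamma=V(0)$, a contradiction. Hence action $0$ is the unique greedy action at the origin, and the real system never moves.

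*Part (iii).* Let $n=1$, $r(x)=|x|$ and $\kappa=1-2\tau$. Take $f=a(\kappa+\lambda)$ for $a=\pm1$, with $g$ uniform on $\{\pm1\}$. Then $\mathcal E=[-\kappa,\kappa]$. Under the certified parameter $\lambda^*=-\kappa$, the system never moves.

Put $s=\tau\sqrt h/5\ge2h$ and $U(x)=\frac12\sqrt{x^2+s^2}$. Choose $a=\operatorname{sgn}(x)$, with $a=1$ at zero. For every admissible $q$ we have $U'(x)f_q\ge0$, so convexity gives $\mathbb E_qU(x+hf)\ge U(x)$.

If $|x|\ge s$, then $U(x)\le|x|$, and hence $U(x)\le\mathcal TU(x)$. If $|x|<s$, use $2\tau\le|f|\le2$ and the bound $U''\ge1/(23s)$ on $[-2s,2s]$. They give

$$\mathbb E_qU(x+hf)-U(x)\ge\frac{2\tau^2h^2}{23s}\ge2hs\ge\frac h\gamma U(x).$$

Thus $U\le\mathcal TU$ everywhere. Since $U-V$ is bounded above, $\sup(U-V)\le\gamma\sup(U-V)$. Therefore $V(0)\ge U(0)=\tau\sqrt h/10$. □
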